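# PHASE RETRIEVAL WITH ORDER-OPTIMAL FOURIER MEASUREMENTS: EVERY COLLISION-FREE SAMPLER IS STABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Phase retrieval from plain Fourier intensities is studied for a signal whose $N$ entries occupy known positions with distinct pairwise differences (a Golomb ruler). This geometry decouples all quadratic terms, and solving for them linearly takes about $N^2$ measurements. It is shown that $O(N)$ random frequencies suffice for every such geometry and for all signals simultaneously. The algorithm runs in polynomial time and amplifies noise by at most a universal constant. The key is a new $L^1$–$L^2$ inequality for quadratic forms on Golomb rulers, which uses no moment beyond the fourth and is false in finite cyclic groups. For $s$-sparse signals with unknown support inside the ruler, the optimal order $s\log(eN/s)$ is attained. A two-level nested ruler gives polynomial time sparse recovery, up to further logarithmic factors, with no mask or reference.

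**Index Terms**— Phase Retrieval, Golomb Rulers, Nested Sampling, Decoupling, Dimension-Free Stability.

## 1. INTRODUCTION

Diffraction experiments record the intensity of a Fourier transform and lose its phase [3]. The benchmark for recovery from intensities is set by Gaussian measurement vectors: with $O(N)$ of them, the convex program PhaseLift recovers every vector in $\mathbb C^N$, with an error bound independent of $N$ [4].

It is natural to ask for the same guarantee from measurements with Fourier structure. For random coded diffraction patterns, $O(N\log N)$ intensities were recently shown to recover a fixed signal, and the logarithm is necessary for erasure masks [5]. Sampling from a projective 4-design gives uniform recovery from $O(N\log N)$ intensities [6]. Matching only the Gaussian fourth moments (a 2-design) can require order $N^2$ [7].

Qiao and Pal [1, 2] proposed to design the *positions* of the signal entries. If a difference of two positions occurs only once, the corresponding product of entries is "decoupled" and appears alone in the autocorrelation. Decoupling every product is the collision-free condition of [8, 9], and it produces $N^2-N+1$ autocorrelation terms. Their Partial Nested Fourier Sampler (PNFS) avoids this cost by decoupling only the products with one reference entry. In [1] that entry is a dense random combination of the signal. The resulting guarantee holds for a fixed signal, and its error bound depends on the dimension and on the size of the reference.

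In this paper we show that full decoupling has no cost in the order of the number of measurements.

- Every collision-free geometry is stable, with one universal constant (Theorem 1 and Corollary 1).
- For every such geometry, $O(N)$ Fourier intensities give uniform, stable, polynomial time recovery (Theorem 2).
- Sparse signals need only $O(s\log(eN/s))$ intensities, which is optimal (Theorem 3). A nested geometry has an efficient decoder with $O(s\log^2 s\log N)$ intensities (Theorem 4).

The closest earlier result is due to Christ, Pineau and Taylor [11]. On collision-free sets they prove stability in $L^4$, and in $L^2$ under an extra moment hypothesis that fails for rulers of near-minimal length. Stability for the different, periodic problem is studied in [12].

## 2. PROBLEM SETTING AND REVIEW OF COLLISION-FREE SAMPLERS

### 2.1. Problem Setting

Let $d_1,\dots,d_N\in\mathbb Z^p$ be distinct known positions, called marks, and write $e(t)=e^{j2\pi t}$. For $\omega\in[0,1)^p$ set
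$$f(\omega)=[e(d_1\cdot\omega),\dots,e(d_N\cdot\omega)]^T .$$
The Fourier transform of $x\in\mathbb C^N$ is $X(\omega)=f(\omega)^Hx$. We observe
$$y_i=|X(\omega_i)|^2+n_i,\qquad i=1,\dots,M. \tag{1}$$
For an $N\times N$ matrix $K$, define
$$q_K(\omega)=f(\omega)^HKf(\omega),\qquad \mathcal A(K)=(q_K(\omega_i))_{i\le M},$$
so that $y=\mathcal A(xx^H)+n$. We write $\|y\|_{\rm av}=\frac1M\sum_i|y_i|$.

The operator, Frobenius and nuclear norms are $\|K\|$, $\|K\|_F$ and $\|K\|_*$. We use the pinching inequality: the nuclear norms of disjoint diagonal blocks of $K$ sum to at most $\|K\|_*$. The letters $c,C,c_0,c_1,\dots$ denote positive universal constants.

Let $K^\circ$ be $K$ with its diagonal set to zero. Since $q_K$ sees the diagonal only through the trace, we put
$$\|K\|_\circ^2=\|K^\circ\|_F^2+|\operatorname{tr}K|^2,\qquad \pi(K)=K^\circ+\tfrac{\operatorname{tr}K}{N}I .$$
Then $q_{\pi(K)}=q_K$. The goal is to recover $\pi(xx^H)$, that is, the energy and all products $x_a\bar x_b$ with $a\ne b$.

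These data determine $x$ up to a global phase once $x$ has three nonzero entries, because $|x_a|^2=|x_a\bar x_b||x_a\bar x_c|/|x_b\bar x_c|$. With fewer entries, the usual shift and reflection ambiguities remain. We call $x$ **spread** if $\|x\|_\infty\le\|x\|_2/3$. For spread signals we also bound $\operatorname{dist}(u,x)=\min_\phi\|u-e^{j\phi}x\|_2$, through the elementary inequality
$$(\|u\|_2+\|x\|_2)\operatorname{dist}(u,x)\le 2\|uu^H-xx^H\|_F. \tag{2}$$

### 2.2. Limitations of Existing Guarantees

**Inverting the autocorrelation:** The methods of [9, 10] start from the entire autocorrelation. They do not assume that the positions are known. Even with known positions, however, a linear inversion has quadratically many unknowns.

**Moment assumptions:** To use fewer samples, one must show that a difference of two intensities cannot concentrate on a small set of frequencies. The usual route [6, 11] is a bound $\|X\|_{L^r}\le C\|x\|_2$ for some $r>4$. Suppose the marks lie in an interval of length $O(N^2)$, and take $x_a=N^{-1/2}$. Then $|X|\ge\sqrt N/2$ on an interval of length $c/N^2$, so $\int|X|^r\ge c\,2^{-r}N^{r/2-2}$. No such bound is available.

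### 2.3. Golomb Fourier Sampler

**Definition 1.** *The marks form a* Golomb ruler*, or are* collision-free*, if the $N(N-1)$ differences $d_a-d_b$ with $a\ne b$ are distinct. We then call $f$ a Golomb Fourier Sampler (GFS).*

Integer rulers of length $O(N^2)$ exist [13], and this order is minimal. For a GFS, Parseval's identity gives
$$\int q_K=\operatorname{tr}K,\qquad \|q_K-\operatorname{tr}K\|_{L^2}=\|K^\circ\|_F,\qquad \|q_K\|_{L^2}=\|K\|_\circ . \tag{3}$$

Random frequencies are drawn independently from a law $\nu$, which is either

- uniform on $[0,1)^p$, or
- uniform on the $L$-point DFT grid, where $p=1$, the marks lie in $[0,D]$, and $L\ge3D$.

In both cases (3) holds under $\nu$, and
$$\|q_K\|_{L^1}\le3\,\mathbb E_\nu|q_K| . \tag{4}$$
On the grid, (3) holds because the differences remain distinct modulo $L$. For (4), let $V$ be the de la Vallée Poussin kernel, whose Fourier coefficients are $1$ for $|k|\le D$ and $0$ for $|k|\ge 2D$. Then $q_K(\omega)=L^{-1}\sum_kq_K(k/L)V(\omega-k/L)$ and $\|V\|_{L^1}\le3$.

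## 3. PHASE RETRIEVAL USING GOLOMB FOURIER SAMPLERS

### 3.1. A Rounding Based Algorithm for the GFS

Label the coordinates by distinct strings $\ell_a\in\mathbb F_2^{\lceil\log_2N\rceil}$. For each string $h$, let $Q_h$ project onto the coordinates with $h\cdot\ell_a=0$, and put $K_h=Q_hK(I-Q_h)$. Exactly half of the strings separate any given pair of coordinates. Hence, for Hermitian $K$,
$$K^\circ=2\,\mathbb E_h(K_h+K_h^H),\qquad \mathbb E_h\|K_h\|_F^2=\tfrac14\|K^\circ\|_F^2, \tag{5}$$
where $\mathbb E_h$ is an average over fewer than $2N$ strings.

Start from $G_0=0$ and repeat the following steps, with $c_1$ as in Lemma 5 below.

1. Find a Hermitian solution $Z_t$ of
$$\min_Z\ c_1\|\mathcal A(Z)-y\|_{\rm av}+\tfrac1{24}\|Z-G_t\|_* . \tag{P1}$$
2. For each $h$, compute a best rank-one approximation $L_h$ of $(Z_t)_h$.
3. Set $G_{t+1}=\frac{\operatorname{tr}Z_t}{N}I+2\,\mathbb E_h(L_h+L_h^H)$.

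For spread signals we also analyze the PhaseLift program of [4]:
$$\min_{Z\succeq0}\ \|\mathcal A(Z)-y\|_{\rm av}. \tag{P2}$$
Neither method uses the noise level. The next two lemmas contain the linear algebra behind them.

**Lemma 1.** *(a) If $K$ is Hermitian of rank at most two, then $\|\pi(K)\|_*\le3\|K\|_\circ$.*

*(b) For every $x$, we have $\|G_{t+1}-\pi(xx^H)\|_*\le6\|Z_t-xx^H\|_\circ$.*

*Proof.* (a) Each $K_h$ has rank at most two. By (5),
$$\|K^\circ\|_*\le4\sqrt2\,\mathbb E_h\|K_h\|_F\le2\sqrt2\,\|K^\circ\|_F .$$
Add $|\operatorname{tr}K|$ and apply Cauchy–Schwarz.

(b) Let $E=Z_t-xx^H$. The matrix $L_h-(xx^H)_h$ has rank at most two and Frobenius norm at most $2\|E_h\|_F$. The same calculation gives the bound $4\sqrt2\|E^\circ\|_F+|\operatorname{tr}E|\le6\|E\|_\circ$. □

**Lemma 2.** *Partition the coordinates into groups, each carrying at most $1/9$ of the energy of $x$. Let $Z\succeq0$ and $K=Z-xx^H$. Let $K^\times$ be $K$ with the diagonal blocks of this partition set to zero. Then*
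$$\|K\|_*\le6\|K^\times\|_F+5\max(\operatorname{tr}K,0).$$

*Proof.* The case $x=0$ is trivial, so let $\|x\|_2=1$ and $\tau=\max(\operatorname{tr}K,0)$. The matrix $K$ has at most one negative eigenvalue $-\lambda$; put $\lambda=0$ if there is none. Then $\|K\|_*=\operatorname{tr}K+2\lambda$ and $\|K\|\le\lambda+\tau$.

Let $g$ be a unit vector supported in one group, and let $g'$ be its normalized projection onto $x^\perp$. We have $g'^HKg'\ge0$ and $\|gg^H-g'g'^H\|_*=2|g^Hx|\le2/3$. Therefore $K-K^\times\succeq-\frac23(\lambda+\tau)I$. It follows that $\lambda\le\|K^\times\|_F+\frac23(\lambda+\tau)$, so $\lambda\le3\|K^\times\|_F+2\tau$. □

Taking singleton groups gives
$$\|Z-xx^H\|_*\le8\|Z-xx^H\|_\circ\qquad\text{for spread }x\text{ and }Z\succeq0. \tag{6}$$

### 3.2. A Dimension-Free Inequality for Golomb Rulers

We will dominate the positive-frequency part of $q_K$ by a nonnegative quadratic form whose variance is *strictly smaller* than the squared $L^2$ norm of that part. The gap has to be supplied by the mean of the dominating form, and this forces a large $L^1$ norm. The gap exists because a strictly triangular matrix of low effective rank is far from normal.

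The matrix tools have classical sources: dyadic splitting of the triangular projection [14], the majorant used in numerical radius estimates [15], and departure from normality [16].

**Lemma 3.** *Let $K=T+T^H$, where $T$ is strictly upper triangular and $\|T\|_F=1$. Put $\rho=\|K\|_*$, and let $P_t$ project onto the first $t$ coordinates.*

*(a) For some $t$, $\ \|P_tT(I-P_t)\|_F^2\ge1/(6\rho^2)$.*

*(b) For $0<\epsilon<1$, one can set some entries of $T$ to zero to obtain $T_1$ with*
$$\|T-T_1\|_F\le\epsilon,\qquad \|T_1\|_*\le\rho\,\lceil\log_2(3\rho^2/\epsilon^2)\rceil .$$

*Proof.* (a) Let $\delta=\max_t\|P_tT(I-P_t)\|_F^2$. Each row of $T$ has energy at most $\delta$. Split the indices into consecutive intervals, closing an interval as soon as its rows have total energy at least $2\delta$. Each interval then has row energy at most $3\delta$, and at most $1/(2\delta)$ intervals are closed.

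Every entry of $T$ outside the diagonal blocks straddles the right end of a closed interval. These entries therefore have total energy at most $1/2$. The diagonal blocks $K^{(i)}$ of $K$ satisfy $\sum_i\|K^{(i)}\|_F^2\ge1$ and $\|K^{(i)}\|_F^2\le6\delta$. By pinching,
$$\rho\ge\sum_i\|K^{(i)}\|_F\ge(6\delta)^{-1/2}.$$

(b) Write $K=K_+-K_-$ in terms of its positive and negative parts, and give index $a$ the weight $(K_++K_-)_{aa}$. The weights sum to $\rho$. Partition the indices into the fewest consecutive intervals such that each is a singleton or has weight at most $\epsilon^2/\rho$. Any two adjacent intervals have total weight above $\epsilon^2/\rho$, so their number satisfies
$$m\le2\rho^2/\epsilon^2+1\le3\rho^2/\epsilon^2 .$$

A singleton diagonal block of $K$ is zero. Any other diagonal block has nuclear norm at most its weight. The diagonal blocks thus have total energy at most $(\epsilon^2/\rho)\rho=\epsilon^2$. Let $T_1$ be $T$ with these blocks removed.

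Arrange the intervals, in order, as leaves of a binary tree of depth $\lceil\log_2m\rceil$. Then $T_1$ is the sum, over internal nodes, of the block of $K$ with rows in the left child and columns in the right child. Nodes on one level are disjoint. By pinching, each level contributes nuclear norm at most $\rho$. □

**Theorem 1.** *For every Golomb ruler in $\mathbb Z^p$ and every Hermitian matrix $K$,*
$$\|K\|_\circ^{7}\le c_0\,\|K\|_*^{6}\,\|q_K\|_{L^1}. \tag{7}$$
*The constant $c_0$ does not depend on $N$, on $p$ or on the ruler.*

*Proof.* Choose $v\in\mathbb Z^p$ so that the integers $d_a\cdot v$ are distinct, and number the marks so that these integers increase. First suppose that $K\neq0$ has zero diagonal, and normalize it as in Lemma 3. Put
$$\delta=\frac1{6\rho^2},\qquad \epsilon=\frac{\delta^2}{256},$$
and take $P=P_t$ and $T_1$ from that lemma.

*Step 1: a positive majorant.* Let $T_1=\sum_k\sigma_ku_kw_k^H$ be a singular value decomposition, and define
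$$S_1=\sum_k\sigma_ku_ku_k^H,\qquad S_2=\sum_k\sigma_kw_kw_k^H,\qquad S=\tfrac12(S_1+S_2).$$
Then $\operatorname{tr}S=\|T_1\|_*$, and at every frequency
$$|q_{T_1}|\le\sum_k\sigma_k|f^Hu_k|\,|f^Hw_k|\le q_S . \tag{8}$$

*Step 2: the majorant has smaller variance.* We have $\|PS_1\|_F=\|PT_1\|_F$ and $\|PS_2\|_F=\|T_1P\|_F$, and both are at most $1$. Triangularity gives $(I-P)T_1P=0$. Hence
$$\|PS_1\|_F^2-\|PS_2\|_F^2=\|PT_1(I-P)\|_F^2\ge\delta-\epsilon^2\ge\delta/2 .$$
The left side is at most $2\|S_1-S_2\|_F$, so $\|S_1-S_2\|_F\ge\delta/4$. By the parallelogram law,
$$\|S\|_F^2=\|T_1\|_F^2-\tfrac14\|S_1-S_2\|_F^2\le1-\delta^2/64 .$$
Thus $\|S\|_F\le1-2\epsilon$.

*Step 3: an $L^1$ bound for $q_T$.* By (8),
$$|q_T|\le\operatorname{tr}S+(q_S-\operatorname{tr}S)+|q_{T-T_1}| .$$
Multiply by $|q_T|$ and integrate. Using (3) and Cauchy–Schwarz,
$$1=\|q_T\|_{L^2}^2\le\|T_1\|_*\|q_T\|_{L^1}+(1-2\epsilon)+\epsilon .$$
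Consequently
$$\|q_T\|_{L^1}\ge\frac{\epsilon}{\|T_1\|_*}\ge\frac{c}{\rho^5\log(2\rho)} . \tag{9}$$

*Step 4: passing to $q_K$.* We have $q_K=2\operatorname{Re}q_T$. For each $\omega$, the function $t\mapsto q_T(\omega+tv)$ has only positive frequencies. M. Riesz's theorem states that such functions $g$ satisfy $\|g\|_{L^r}\le C_r\|\operatorname{Re}g\|_{L^r}$ for $1<r<\infty$. Take $r=14/13$, integrate the $r$-th powers over $\omega$, and apply Hölder's inequality:
$$\|q_T\|_{L^1}\le C\|q_K\|_{L^{14/13}}\le C\|q_K\|_{L^1}^{6/7}\|q_K\|_{L^2}^{1/7}.$$
Since $\|q_K\|_{L^2}=\sqrt2$ and $\rho\ge\sqrt2$, (9) yields
$$\|q_K\|_{L^1}\ge c\,(\rho^5\log 2\rho)^{-7/6}\ge c'\rho^{-6}.$$
By homogeneity this is (7).

For general $K$, apply this case to $K^\circ$. The claim follows from $\|K^\circ\|_*\le2\|K\|_*$, $\ \|q_{K^\circ}\|_{L^1}\le2\|q_K\|_{L^1}$ and $|\operatorname{tr}K|\le\min(\|K\|_*,\|q_K\|_{L^1})$. □

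**Corollary 1.** *For every GFS and all $x,u$ with transforms $X,U$,*
$$\|uu^H-xx^H\|_\circ\le C\,\big\||U|^2-|X|^2\big\|_{L^1}. \tag{10}$$
*If $x$ is spread, then $\operatorname{dist}(u,x)\le C\,\big\||U|-|X|\big\|_{L^2}$.*

*Proof.* Apply Theorem 1 to $\pi(uu^H-xx^H)$ and use Lemma 1(a). The $L^1$ norm in (10) is at most $(\|u\|_2+\|x\|_2)\||U|-|X|\|_{L^2}$, so the second claim follows from (2) and (6). □

**Remark 1.** A collision $d_a-d_b=d_{a'}-d_{b'}$ gives the indicators of $\{a,b\}$ and $\{a',b'\}$ the same intensity. Geometries therefore obey a dichotomy: either the intensity fails to determine the cross products of some signal, or it determines them for all signals with the universal constant in (10).

**Remark 2.** Repeating each entry on nine marks makes every signal spread. Every infinite Golomb ruler thus gives an infinite-dimensional subspace with $L^2$-stable phase retrieval. This includes the rulers of density exponent $1/2$ for which [11, Example 5] obtains stability in $L^4$. The $L^2$ construction there has exponent $1/3$.

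**Remark 3.** In (10), take $x_a=N^{-1/2}$ and let $u$ be a coordinate vector. Since $\||X|-1\|_{L^2}^2=2-2\|X\|_{L^1}$, every Golomb ruler with $N\ge2$ satisfies
$$\Big\|\sum_ae(d_a\cdot\omega)\Big\|_{L^1}\le(1-c)\sqrt N .$$
So Golomb rulers (Sidon sets) never give asymptotically flat polynomials, a possibility raised in [17]. Sanders [18] recently excluded a class of lifts of nearly perfect difference sets.

### 3.3. Stability of Noisy Phase Retrieval from O(N) Measurements

To sample (7) without losing a logarithm, we use the following case of a theorem of Tikhomirov.

**Lemma 4.** [19, Theorem 1] *Let $\xi\in\mathbb R^m$ be centered, with identity covariance, $\|\xi\|_2^2=m$, and $\mathbb E\langle\xi,a\rangle^4\le3$ for all unit vectors $a$. For $M\ge2m$ independent copies,*
$$\Big\|\frac1M\sum_i\xi_i\xi_i^T-I\Big\|\le C(m/M)^{1/4}$$
*with probability at least $1-1/m$.*

The sampling argument follows the small-ball method [20, 6]. It uses the standard symmetrization, contraction and bounded-difference inequalities [21].

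**Lemma 5.** *For any GFS and $M\ge CN$, with probability at least $1-e^{-cM}$,*
$$\|K\|_\circ\le c_1\|\mathcal A(K)\|_{\rm av}+\tfrac1{24}\|K\|_*\qquad\text{for all Hermitian }K. \tag{11}$$

*Proof.* Write $f_i=f(\omega_i)$ and $\Sigma=\frac1M\sum_if_if_i^H$. Let $\psi$ be an independent uniform phase, and regard $\xi=\sqrt2e^{j\psi}f$ as a vector in $\mathbb R^{2N}$. By (3), $\mathbb E|f^Ha|^2=1$ and $\mathbb E|f^Ha|^4\le2$ for unit $a$, so $\xi$ satisfies Lemma 4. Since
$$|f^Ha|^2=\tfrac12\big(\langle\xi,a\rangle^2+\langle\xi,ja\rangle^2\big),$$
we get $\|\Sigma-I\|\le C(N/M)^{1/4}$ outside an event of probability at most $1/(2N)$. On that event, use Cauchy–Schwarz and $\mathbb E\|\Sigma-I\|_F^2\le N^2/M$. This gives
$$\mathbb E\|\Sigma-I\|\le C(N/M)^{1/4}. \tag{12}$$

Take $c_0\ge1$ and $c_1=3\cdot48^6c_0$. By (4) and (7),
$$\|K\|_\circ\le c_1\mathbb E_\nu|q_K|+\tfrac1{48}\|K\|_* . \tag{13}$$
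Put $\gamma=1/(144c_1)$ and $\varphi(t)=\min(|t|,2/\gamma)$. If $\|K\|_*\le1$, then $\mathbb E q_K^2\le2$, so $\mathbb E\varphi(q_K)\ge\mathbb E|q_K|-\gamma$. Define
$$\Delta=\sup_{K=K^H,\ \|K\|_*\le1}\Big(\mathbb E\varphi(q_K)-\frac1M\sum_i\varphi(q_K(\omega_i))\Big).$$
With independent signs $\varepsilon_i$, symmetrization and contraction give
$$\mathbb E\Delta\le2\,\mathbb E\Big\|\frac1M\sum_i\varepsilon_if_if_i^H\Big\|\le4\,\mathbb E\|\Sigma-I\|+\frac2{\sqrt M}.$$
By (12), this is at most $\gamma$ when $M\ge CN$. Changing one frequency changes $\Delta$ by at most $2/(\gamma M)$. Hence $\Delta\le2\gamma$ with probability at least $1-e^{-\gamma^4M/2}$. On this event
$$\mathbb E_\nu|q_K|\le\|\mathcal A(K)\|_{\rm av}+3\gamma\|K\|_*$$
for all Hermitian $K$. Substituting in (13) proves (11). □

**Theorem 2.** *Take any GFS and $M\ge CN$ random frequencies. On the event (11), which has probability at least $1-e^{-cM}$, the following hold for every $x\in\mathbb C^N$ and every noise vector $n$.*

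*(a) The iterates of Section 3.1 satisfy*
$$\|G_t-\pi(xx^H)\|_*\le3\cdot2^{-t}\|x\|_2^2+24c_1\|n\|_{\rm av}. \tag{14}$$

*(b) If $x$ is spread, every solution $Z^\#$ of (P2) satisfies $\|Z^\#-xx^H\|_*\le24c_1\|n\|_{\rm av}$.*

*Proof.* (a) Let $W=\pi(xx^H)$ and $r_t=\|G_t-W\|_*$, and let $\Psi$ be the objective in (P1). By (11) and the triangle inequality,
$$\|Z_t-xx^H\|_\circ=\|Z_t-W\|_\circ\le\Psi(Z_t)+\Psi(W)\le2\Psi(W)=2c_1\|n\|_{\rm av}+\tfrac1{12}r_t .$$
Lemma 1(b) gives $r_{t+1}\le r_t/2+12c_1\|n\|_{\rm av}$. Since $r_0\le3\|x\|_2^2$, (14) follows.

(b) For $K=Z^\#-xx^H$, optimality gives $\|\mathcal A(K)\|_{\rm av}\le2\|n\|_{\rm av}$. By (6) and (11), $\|K\|_*\le16c_1\|n\|_{\rm av}+\frac13\|K\|_*$. □

**Remark 4.** Without noise, (a) converges geometrically and (b) is exact. In (b), a best rank-one approximation $uu^H$ of $Z^\#$ satisfies $\operatorname{dist}(u,x)\le C\|n\|_{\rm av}/\|x\|_2$, by (2). This matches the Gaussian guarantee of [4]. The order of $M$ is minimal, since $x$ has $2N-1$ real degrees of freedom. A spread condition also appears for measurement vectors with independent unimodular entries [22].

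## 4. SPARSE PHASE RETRIEVAL WITHOUT A REFERENCE

### 4.1. The Optimal Number of Measurements

**Theorem 3.** *Take any $N$ distinct marks and $M\ge Cs\log(eN/s)$ random frequencies. With probability at least $1-e^{-cM}$, the following hold for all noise vectors.*

*(a) The conclusions of Theorem 2 hold simultaneously on every collision-free subset of at most $2s$ marks, when that subset is given to the decoder. This includes the ordinary Fourier sampler $d_a=a$.*

*(b) Suppose all the marks form a Golomb ruler. For every $s$-sparse $x$, with unknown support, any minimizer $u$ of $\|\mathcal A(uu^H)-y\|_{\rm av}$ among $s$-sparse vectors satisfies*
$$\|uu^H-xx^H\|_\circ\le3c_1\|n\|_{\rm av}.$$

*Proof.* There are at most $(eN/s)^{2s}$ subsets of size at most $2s$. A union bound in Lemma 5 gives (11) on all the collision-free ones, which proves (a).

For (b), restrict $K=uu^H-xx^H$ to the union of the two supports, and apply (11) to $\pi(K)$ on that set. Lemma 1(a) gives
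$$\|K\|_\circ\le\tfrac87c_1\|\mathcal A(K)\|_{\rm av}. \tag{15}$$
Finally, $\|\mathcal A(K)\|_{\rm av}\le2\|n\|_{\rm av}$. □

**Remark 5.** For $2\le s\le N/8$, no choice of frequencies achieves (15) on all $s$-sparse pairs with a smaller order of $M$. There are at least $(N/4s)^{s/2}$ supports of size $s$ whose pairwise intersections are smaller than $s/2$ [23, Lemma 10.12]. On each, choose entries $\pm s^{-1/2}$ with $\|\mathcal A(xx^H)\|_{\rm av}\le1$. This is possible because the average over signs is $1$. The resulting matrices are $1$-separated in $\|\cdot\|_\circ$. By (15), a volume comparison in $\mathbb R^M$ gives $(N/4s)^{s/2}\le(1+3c_1)^M$.

### 4.2. A Two-Level Nested Sampler with an Efficient Decoder

The decoder in Theorem 3(b) searches over supports. Nesting two rulers removes this search. Two-stage decoding [24, 25] and hashing [26] have been used with freely designed measurement vectors. Here both are realized by the positions alone.

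**Definition 2.** **(Nested GFS)** *Let $s\ge3$, $J=\lceil s/\log s\rceil$ and $k=\lceil6\log s\rceil$. Take integer Golomb rulers $(\alpha_a)_{a\le N}$ and $(\beta_g)_{g\le J}$ of lengths $O(N^2)$ and $O(J^2)$. Assign each index $a$ an independent uniform group $g(a)\in\{1,\dots,J\}$, and set*
$$d_a=(\alpha_a,\beta_{g(a)})\in\mathbb Z^2 .$$
*Measure on a product $\Theta\times\Phi$, where:*

- *$\Phi$ consists of $O(J)$ frequencies for which (11) holds for the ruler $\beta$.*
- *$\Theta$ consists of $R=O(k^2\log^2k\log N)$ frequencies for which the matrix $F_{\theta,(a,b)}=R^{-1/2}e((\alpha_b-\alpha_a)\theta)$, $a\ne b$, has restricted isometry constant $\delta_{2k^2}\le1/2$.*

Such a $\Theta$ exists because $O(\sigma\log^2\sigma\log L)$ random rows of an $L$-point DFT, suitably normalized, have $\delta_\sigma\le1/2$ with high probability [27]. By [23, Theorems 4.25 and 6.13], every $k^2$-sparse $w$ and every $w'$ then satisfy
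$$\|w'-w\|_2\le\frac{c_2}{k}\big(\|w'\|_1-\|w\|_1\big)+c_3\|F(w'-w)\|_2 . \tag{16}$$

Put $z_g(\theta)=\sum_{g(a)=g}x_ae(-\alpha_a\theta)$. For fixed $\theta$, the data are GFS measurements of $z(\theta)\in\mathbb C^J$ on the ruler $\beta$. Assume $|n_i|\le\eta$, where $\eta>0$ is known. The decoder has three steps.

1. For each $\theta$, run the algorithm of Section 3.1 until the first term in (14) is at most $\eta$. Call the output $G(\theta)$.
2. For $g\ne g'$, put $v_{gg'}=R^{-1/2}(G_{gg'}(\theta))_{\theta\in\Theta}$. Minimize
$$\frac{c_2}{k}\|w\|_1+c_3\|Fw-v_{gg'}\|_2$$
over $w$ supported on the block $\{(a,b):g(a)=g,\ g(b)=g'\}$. Assemble the solutions into a matrix $\hat W$ with zero diagonal blocks.
3. Let $Z^\#$ minimize $\operatorname{tr}Z$ subject to $Z\succeq0$ and $\|Z^\times-\hat W\|_F\le c_4\eta$, where $c_4=50c_1c_3$.

**Theorem 4.** *Fix an $s$-sparse $x$ with $\|x\|_\infty\le\|x\|_2/4$. The nested GFS uses $O(s\log^2s\log N)$ Fourier intensities. With probability at least $1-C(\log s)/s$ over the groups, for all noise bounded by $\eta$,*
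$$\|Z^\#-xx^H\|_*\le C\eta .$$
*The running time is polynomial in $N$ and $\log(2+\|x\|_2^2/\eta)$.*

*Proof.* The number of measurements is $O(JR)$. The number of support points in one group is binomial with mean at most $\log s$. It exceeds $k$ with probability at most $2^{-k}\le s^{-4}$.

To control the energies, normalize $\|x\|_2=1$. The variable
$$Y=\sum_{a\ne b}|x_a|^2|x_b|^2\,\mathbf 1[g(a)=g(b)]$$
has mean at most $1/J$. A group of energy $E>1/9$ forces $Y\ge E^2-E/16>1/200$. By Markov's inequality and a union bound, with the stated probability every group has at most $k$ support points and at most $1/9$ of the energy.

Let $w_{gg'}$ be the $(g,g')$ block of $xx^H$. It is $k^2$-sparse, and
$$Fw_{gg'}=R^{-1/2}\big(z_g(\theta)\overline{z_{g'}(\theta)}\big)_{\theta\in\Theta}.$$
Theorem 2(a), applied for each $\theta$, gives
$$\sum_{g\ne g'}\|v_{gg'}-Fw_{gg'}\|_2^2\le(25c_1\eta)^2 .$$
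By (16) and optimality, the error of each block in Step 2 is at most $2c_3\|v_{gg'}-Fw_{gg'}\|_2$. Hence $xx^H$ is feasible in Step 3. For $K=Z^\#-xx^H$, we obtain $\operatorname{tr}K\le0$ and $\|K^\times\|_F\le2c_4\eta$. Lemma 2 gives the error bound.

Step 1 takes $O(\log(2+s\|x\|_2^2/\eta))$ iterations, and all the convex programs have polynomial size. □

## 5. EXAMPLES

**Torsion destroys the result.** If $N-1$ is a prime power, there is a ruler in $[0,L_0)$, with $L_0=N^2-N+1$, whose differences give each nonzero residue modulo $L_0$ exactly once [28]. Identity (3) then holds on the $L_0$-point grid. However, the signal $f(k/L_0)/\sqrt N$ has intensity $1-1/N$ at every grid point except $k/L_0$. Omitting any two grid points therefore leaves two nearly orthogonal signals indistinguishable. This is the type of obstruction found in [7].

The same ruler thus needs at least $N^2-N$ samples from the $L_0$-point DFT, but only $O(N)$ from the $3L_0$-point DFT. The step of Theorem 1 that has no cyclic counterpart is Step 4.

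**Partial decoupling is not enough.** The PNFS has marks $1,\dots,N-1,2N-2$. Let $x_\pm$ have first $N-1$ entries $(N-1)^{-1/2}$ and last entry $\pm1$. All products on which the two signals differ are decoupled, and $\|x_+x_+^H-x_-x_-^H\|_\circ=2\sqrt2$. Their intensities differ by a scaled and modulated Dirichlet kernel of $L^1$ norm $O(N^{-1/2}\log N)$. So (10) fails for this geometry.

**Defocus.** The marks $(a,a^2)$ form a Golomb ruler in $\mathbb Z^2$. The corresponding measurements
$$\Big|\sum_ax_a\,e(-a\omega_1-a^2\omega_2)\Big|^2$$
are Fresnel intensities of a contiguous signal, with no repositioning. For images, the marks $(a,aa^T)$ with $a\in\mathbb Z^2$ are also collision-free, and they describe defocus together with astigmatism. Theorems 2 and 3 apply in both cases. Related questions for Schrödinger evolutions are treated in [29].

## 6. CONCLUSION

Distinctness of pairwise differences is by itself enough for Fourier intensities to match Gaussian measurements in the order of sample size and noise amplification. The results assume a known ruler containing the support, and they do not compare signals on two different unknown rulers. The constants are large and have not been optimized. The efficient sparse decoder is nonuniform and uses extra logarithmic factors; we do not know whether some Golomb sampler attains the bound of Theorem 3(b) in polynomial time.

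## 7. REFERENCES

[1] H. Qiao and P. Pal, "Sparse phase retrieval with near minimal measurements: A structured sampling based approach," *IEEE ICASSP*, 2016.

[2] H. Qiao and P. Pal, "Sparse phase retrieval using partial nested Fourier samplers," *IEEE GlobalSIP*, 2015.

[3] Y. Shechtman et al., "Phase retrieval with application to optical imaging," *IEEE Signal Process. Mag.*, vol. 32, 2015.

[4] E. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," *Found. Comput. Math.*, vol. 14, 2014.

[5] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: Optimal sampling rate," arXiv:2608.02450.

[6] R. Kueng, H. Rauhut and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.*, vol. 42, 2017.

[7] D. Gross, F. Krahmer and R. Kueng, "A partial derandomization of PhaseLift using spherical designs," *J. Fourier Anal. Appl.*, vol. 21, 2015.

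[8] J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, "Phase retrieval for sparse signals: Uniqueness conditions," arXiv:1308.3058.

[9] H. Ohlsson and Y. C. Eldar, "On conditions for uniqueness in sparse phase retrieval," *IEEE ICASSP*, 2014.

[10] K. Jaganathan, S. Oymak and B. Hassibi, "Sparse phase retrieval: Uniqueness guarantees and recovery algorithms," arXiv:1311.2745.

[11] M. Christ, B. Pineau and M. A. Taylor, "Examples of Hölder-stable phase retrieval," arXiv:2205.00187.

[12] R. Zhang and H. Zhang, "Stability of sparse crystallographic phase retrieval," arXiv:2611.40405.

[13] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.

[14] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[15] F. Kittaneh, "A numerical radius inequality and an estimate for the numerical radius of the Frobenius companion matrix," *Studia Math.*, vol. 158, 2003.

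[16] P. Henrici, "Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices," *Numer. Math.*, vol. 4, 1962.

[17] e. H. el Abdalaoui and M. G. Nadkarni, "On flat polynomials with non-negative coefficients," arXiv:1508.00417.

[18] T. Sanders, "The Wiener norm of lifts of dense Sidon sets," arXiv:2609.31335.

[19] K. Tikhomirov, "Sample covariance matrices of heavy-tailed distributions," *Int. Math. Res. Not.*, 2018; arXiv:1606.03557.

[20] S. Mendelson, "Learning without concentration," *J. ACM*, vol. 62, 2015.

[21] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford, 2013.

[22] F. Krahmer and D. Stöger, "Complex phase retrieval from subgaussian measurements," *J. Fourier Anal. Appl.*, vol. 26, 2020.

[23] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[24] M. Iwen, A. Viswanathan and Y. Wang, "Robust sparse phase retrieval made easy," arXiv:1410.5295.

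[25] S. Bahmani and J. Romberg, "Efficient compressive phase retrieval with constrained sensing vectors," arXiv:1507.08254.

[26] R. Pedarsani, D. Yin, K. Lee and K. Ramchandran, "PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes," arXiv:1408.0034.

[27] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," *ACM-SIAM SODA*, 2016.

[28] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, 1938.

[29] B. Pineau, J. P. G. Ramos and M. A. Taylor, "Phase retrieval for Schrödinger evolutions," arXiv:2609.30511.
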